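# Sparsity versus Robustness of Resource Pooling in Parallel Server Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a parallel server system, $m$ customer types are served by $n$ server types along the edges of a flexibility graph. Varma and Maguluri showed that the greatest common divisor of the rates decides whether complete resource pooling (CRP) takes $m+n-1$ or $m+n$ edges. Their theorem says when the CRP gap, the amount of demand that can shift without causing overload, can be made positive. We ask how large it can be made with $m+n-1+k$ edges. Throughout, the rates are positive, total demand and total supply both equal $L$, and any edge may be built.

First, for every instance and every $k\ge0$, we give a formula for the best gap that is correct up to a factor depending only on the ratio $\rho$ of the largest rate to the smallest. The formula replaces the greatest common divisor by an approximate common divisor. Second, for $k\ge1$ and any $\rho$, we attain the gap $\min\{\nu_{\min},kL/(mn)\}$, where $\nu_{\min}$ is the smallest demand rate. This is exactly optimal on an infinite family of instances for each $k$. Third, for fixed $\rho$ and rational rates, we approximate the best design within a constant factor in polynomial time.

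## 1. Introduction

Factories, call centers and fulfillment networks match several kinds of demand with several kinds of capacity. A standard model has customer types $\mathcal I=\{1,\dots,m\}$, server types $\mathcal J=\{1,\dots,n\}$, and a flexibility graph $\mathcal E\subseteq\mathcal I\times\mathcal J$ that lists the compatible pairs. Each edge stands for tooling or training, so the operator wants few of them.

In heavy traffic, a graph with complete resource pooling (CRP) performs like the complete graph. Varma and Maguluri (2021) found the exact number of edges needed for CRP, and more generally for any attainable number of pooled components.

Demand rates, however, are forecasts. When $m=n\ge2$ and all rates are equal, no tree achieves CRP. After an arbitrarily small perturbation some tree does, but it loses CRP again if the perturbation is undone. The *CRP gap* of a graph measures how much demand can shift before pooling is lost. This leads to three questions.

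- **Q1.** Given the rates and a budget of $m+n-1+k$ edges, how large can the CRP gap be?
- **Q2.** What gap does this budget guarantee, whatever the arithmetic of the rates?
- **Q3.** Can a nearly optimal graph be found efficiently?

### 1.1. Main Contribution

We assume positive rates whose two totals both equal $L$, and we allow every edge. Let $w$ be the smallest rate, let $\rho w$ bound the largest, and let $\delta_k$ be the best gap with $m+n-1+k$ edges.

**Approximate common divisors:** We define an arithmetic quantity $\Phi_k$, whose definition involves no graphs, and prove that
$$c(\rho)\,\Phi_k\le\min\{\delta_k,w/2\}\le\Phi_k\qquad(k\ge0).$$
The constant $c(\rho)>0$ does not depend on $m$, $n$ or $k$. Since $\delta_k\le\rho w$ for $m\ge2$, this answers Q1 up to a factor depending only on $\rho$. The criterion of Varma and Maguluri for CRP describes when these quantities vanish. The result extends to any number of pooled components.

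**A guarantee for all rates:** For Q2, we show that $\delta_k\ge\min\{\nu_{\min},kL/(mn)\}$ for $k\ge1$, with no restriction on $\rho$. Equality holds for identical customer types and identical servers when $m\ge2$, $k\le n$ and $m$ divides $n+k$.

**Algorithms:** For fixed $\rho$ and rational rates, our proof yields a polynomial-time constant-factor approximation, which answers Q3 in that setting.

### 1.2. Literature Review

#### 1.2.1. Scheduling in Parallel Server Queues

Stolyar (2004) proved state space collapse and workload optimality for MaxWeight scheduling under CRP. Hurtado-Lange and Maguluri (2022) treated systems without CRP. Varma and Maguluri (2021) identified the dimension of the collapse with the number of pooled components. These results motivate our objective, but our proofs are deterministic and do not use them.

#### 1.2.2. Process Flexibility in Production Systems

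Sparse design began with the chains of Jordan and Graves (1995), which Deng and Shen (2013) adapted to unbalanced networks. For the single-period sales objective, Chen et al. (2019) obtained order-optimal designs for general systems, and Li et al. (2026) obtained sharp degree thresholds for balanced ones.

Besides Varma and Maguluri (2021), the closest work is Shi et al. (2019). They introduced the gap under the name *generalized chaining gap*, and showed that $m+n$ edges make it positive while $m+n-1$ may not. We recall their construction as guaranteeing a gap of order $w/\min\{m,n\}$, so we claim no novelty for that order at $k=1$. Xu et al. (2020) used the gap in online fulfillment. We know of no earlier estimate of the optimal gap, for each instance and budget, that is accurate uniformly in the size of the system.

#### 1.2.3. Transportation Polytope

The vertices of a transportation polytope are the assignments supported on forests (Klee and Witzgall 1968). We use the exchange argument by which Varma and Maguluri find a nondegenerate vertex (Lemma 2 below). We also use the error bound of Hoffman (1952) and the one-dimensional case of Steinitz's rearrangement argument. Our rounding obstruction is in the spirit of the cuts of Gomory (1958). The design in Theorem 2 is a cyclic, widened form of the northwest corner rule.

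### 1.3. Outline of the Paper

Section 2 sets up the problem. Section 3 answers Q1 and Q2, Section 4 answers Q3, and Section 5 concludes. The main construction and the proofs of the corollaries are in the E-Companion.

### 1.4. Notation

We write $N=m+n$, $x^+=\max\{x,0\}$, and $z(S)=\sum_{v\in S}z_v$. The distance from $x$ to $g\mathbb Z$ is $\|x\|_g$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\rho$.

## 2. Parallel Server Queues

### 2.1. Model

Server type $j$ works at rate $\mu_j>0$ and may divide its effort among its neighbors in $\mathcal E$. Customers of type $i$ arrive at rate $(1-\epsilon)\nu_i$, where $\nu_i>0$ and $\nu(\mathcal I)=\mu(\mathcal J)=L$. Heavy traffic is the limit $\epsilon\downarrow0$. The rates may be any positive reals. The smallest of the $N$ rates is $w$, and all of them lie in $[w,\rho w]$.

### 2.2. Connections to Transportation Polytope

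A graph $\mathcal E$ is *feasible* if it supports a nonnegative flow with marginals $\nu$ and $\mu$. By Hall's condition, this means that $\mu(\mathcal N(C))\ge\nu(C)$ for every $C\subseteq\mathcal I$, where $\mathcal N(C)$ is the set of neighbors of $C$. For a feasible graph, put
$$\delta(\mathcal E)=\min_{\emptyset\ne C\subsetneq\mathcal I}\big[\mu(\mathcal N(C))-\nu(C)\big],$$
with $\delta(\mathcal E)=\infty$ if $m=1$.

The graph satisfies *CRP* if $\delta(\mathcal E)>0$. It is then connected, and $\delta(\mathcal E)$ is its *CRP gap*. CRP persists for every demand vector $\hat\nu$ with total $L$ and $\sum_i|\hat\nu_i-\nu_i|<2\delta(\mathcal E)$. For $m\ge2$, the complete graph has gap $\nu_{\min}$, which is the largest possible.

In a general feasible graph, delete the edges that carry no flow in any feasible assignment. The remaining connected components each satisfy CRP. Varma and Maguluri call them the *CRP components*, and call their number the *ERP number*.

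### 2.3. Goal of the Paper

For integer rates, let $d_\star=\max\{1,\,N-L/\mathrm{GCD}(\nu,\mu)\}$. Theorem 2 of Varma and Maguluri (2021) states that an attainable ERP number $d$ takes exactly
$$N-d+\mathbb 1\{d<d_\star\}$$
edges. For integers $k\ge0$, define
$$\delta_k=\max\{\delta(\mathcal E):\ \mathcal E\text{ feasible},\ |\mathcal E|\le N-1+k\}.$$
For $d=1$, their theorem says that $\delta_1>0$ always, and that $\delta_0>0$ if and only if $d_\star=1$. Our goal is to find the size of $\delta_k$.

## 3. Sparse Robust Production Systems

### 3.1. Clean Slate Design

Index the $N$ nodes by $v$, and let $z$ be either $(\nu,-\mu)$ or $(-\nu,\mu)$. Call a node positive or negative according to the sign of $z_v$.

**Definition 1 (Certificate).** A *$k$-certificate* consists of a choice of $z$, reals $g>0$ and $0\le\theta\le g$, and integer *labels* $a_v$, with $a_v\ge1$ on positive nodes and $a_v\le0$ on negative nodes. Let $A$ and $B$ be the sums of $|a_v|$ over the positive and the negative nodes, respectively. We require
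$$B\le N-2\qquad\text{and}\qquad s:=B-A+1-k\ge1.$$
Put
$$\xi_v=z_v-ga_v+\theta(|a_v|-2),\qquad X=\sum_v\xi_v^+.$$
The *value* of the certificate is $2\theta+X/s$. Let $\Phi_k$ be the smaller of $w/2$ and the infimum of the values of all $k$-certificates.

Here $g$ is an approximate common divisor and $\theta$ is a tolerance. The term $X$ charges the rounding errors that exceed the tolerance.

**Theorem 1.** *For each $\rho\ge1$ there is $c(\rho)>0$ with the following property. For all $m,n\ge1$, all $k\ge0$, and all rates with equal totals, smallest rate $w$ and largest rate at most $\rho w$,*
$$c(\rho)\,\Phi_k\le\min\{\delta_k,w/2\}\le\Phi_k.$$

If $d_\star>1$, then $g=\mathrm{GCD}(\nu,\mu)$, $a=z/g$ and $\theta=0$ give a $0$-certificate of value zero. This is the obstruction of Varma and Maguluri. It has $A=B$, so one extra edge removes it. An approximate divisor can have $B>A$, and then the obstruction survives extra edges.

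**Example 1.** Take $n+r$ customer types of rate $1$ and $n$ servers of rate $1+r/n$, where $1\le r<n/2$. Here $d_\star=1$ whenever $r$ and $n$ are coprime (after scaling to integers), so a tree can achieve CRP.

Make the servers positive, use labels $\pm1$, and set $g-\theta=1$ and $g+\theta=1+r/n$. Then $X=0$, so $\delta_k\le r/n$ for all $k\le r$. In contrast, if $r/n$ is small enough, then $\delta_{r+1}$ exceeds an absolute constant. This follows from Proposition 4(i) with $g=1$, after $r+1$ splits of the kind used in Appendix C.

Rates that stay away from every coarse lattice need no extra edges at all.

**Corollary 1.** *In the setting of Theorem 1, let $R=\inf_{g\ge w/4}\frac1N\sum_v\|z_v\|_g$. Then $\delta_0\ge c(\rho)\min\{w/6,R/3\}$.*

For a graph with several CRP components, take its gap to be the least gap of a component. This agrees with the definition of Varma and Maguluri, by their Proposition 4. Let $\delta_{k,d}$ be the best gap among graphs with ERP number $d$ and at most $N-d+k$ edges. Put
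$$\Phi_{k,d}=\max\ \min_{1\le l\le d}\Phi_{k_l}(\mathcal I_l,\mathcal J_l).$$
The maximum is over partitions into $d$ subsystems with $\nu(\mathcal I_l)=\mu(\mathcal J_l)>0$, and over nonnegative integers $k_l$ with sum $k$. An empty maximum is zero.

**Corollary 2.** *In the setting of Theorem 1, for every $d\ge1$,*
$$c(\rho)\min\{\Phi_{k,d},w/2\}\le\min\{\delta_{k,d},w/2\}\le\Phi_{k,d}.$$

#### 3.1.1. Proof of Theorem 1

We begin with the upper bound. For a node set $S$, define $A_S$ and $B_S$ by restricting the sums $A$ and $B$ to $S$. Then
$$\xi(S)=z(S)+(g-\theta)(B_S-A_S)+2\theta(B_S-|S|).\tag{1}$$

**Proposition 1.** *Every $k$-certificate has value at least $\min\{\delta_k,w/2\}$.*

*Proof.* Let $\mathcal E$ attain $\delta_k$, and put $\delta=\min\{\delta_k,w/2\}$. We may assume that $\delta>2\theta$. In particular, $\mathcal E$ is connected.

**Case I ($g+\theta<\delta$):** A positive node has $\xi_v\ge z_v-(g+\theta)a_v$. Since $L\ge Nw/2\ge N\delta$, we get $X\ge L-A\delta\ge(N-A)\delta\ge s\delta$.

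**Case II ($g+\theta\ge\delta$):** Give each negative node the charge $|a_v|+1-\deg v$, and each positive node the charge $1-a_v\le0$. The total charge is $N-|\mathcal E|+B-A\ge s$.

Keep the negative nodes of positive charge, together with all their edges and neighbors. The resulting subgraph still has charge at least $s$. Consider one of its components, with node set $S$, with $E_S$ edges, and with charge $s_S\ge1$. We have
$$B_S\ge E_S\ge|S|-1,\qquad B_S-A_S=s_S+E_S-|S|\ge s_S-1.$$
Because $B\le N-2$, the set $S$ omits some node.

We claim that $z(S)\ge\delta$. Suppose first that the servers are positive. Then $S=C\cup\mathcal N(C)$ with $\emptyset\ne C\subsetneq\mathcal I$, and the claim follows from the definition of the gap. Suppose instead that the customers are positive. Then $C=\mathcal I\setminus S$ is a proper subset of $\mathcal I$ with all its neighbors outside $S$, and $z(S)=\mu(\mathcal J\setminus S)-\nu(C)$. This is at least $\delta_k$ if $C\neq\emptyset$, and at least $w$ otherwise.

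Now (1) gives
$$\xi(S)\ge\delta+(g-\theta)(s_S-1)-2\theta\ge s_S(\delta-2\theta).$$
Summing over the components of positive charge yields $X\ge s(\delta-2\theta)$. ∎

For the lower bound, we build graphs by eliminating leaves.

**Definition 2.** A *state* is a finite multiset of nonzero reals, called *entries*, with sum zero. The *size* of an entry is its absolute value, and the *mass* of a set of entries is the sum of their sizes.

- A *merge* replaces two entries of opposite signs by their sum. We also say that one *absorbs* the other. The merge is *$\gamma$-safe* if the sum has size at least $\gamma$.
- A *split* replaces an entry by two entries of the same sign with the same sum.
- A state is *$\gamma$-solvable* if all its sizes are at least $\gamma$ and $\gamma$-safe merges reduce it to two entries.

We also regard a state as a transportation problem between its positive and its negative entries.

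**Lemma 1.** *Let $\gamma>0$.*

*(a) If at most $k$ splits turn $z$ into a $\gamma$-solvable state, then $\delta_k\ge\gamma$.*

*(b) If a state has a spanning tree whose flows are all at least $\gamma$, then it is $\gamma$-solvable. The merges can leave any prescribed leaf untouched.*

*Proof.* (a) Record each merge as an edge whose flow is the smaller of the two sizes, and let the node of the larger entry stand for the sum. Join the last two entries. This gives a spanning tree with flows at least $\gamma$.

Identifying the split pieces gives a connected feasible graph with at most $N-1+k$ edges. For $\emptyset\ne C\subsetneq\mathcal I$, the difference $\mu(\mathcal N(C))-\nu(C)$ is the flow between $\mathcal N(C)$ and $\mathcal I\setminus C$. By connectivity, at least one edge contributes to it.

(b) Repeatedly merge a leaf, other than the prescribed one, into its neighbor. ∎

**Proposition 2.** *Let $w=1$ and $0<\Gamma\le\min\{\Phi_k,1/100\}$. Then $\delta_k=\Omega(\Gamma)$.*

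The proof is in Appendix C. If many rates are far from each coarse lattice, greedy merging succeeds when the entries are supplied in a suitable order. Otherwise most rates are near one lattice, and we work modulo that lattice. Splits repair part of the imbalance $B-A$. Linear programming duality then gives either the means to repair the rest or a certificate of small value.

After rescaling to $w=1$, Proposition 1 and Proposition 2 with $\Gamma=\Phi_k/50$ prove Theorem 1. (If $\Phi_k=0$, only Proposition 1 is needed.) ∎

### 3.2. A Guarantee for All Rates

The next result is independent of Theorem 1 and needs no bound on $\rho$.

**Theorem 2.** *For all positive rates with equal totals and all $k\ge1$,*
$$\delta_k\ge\min\Big\{\nu_{\min},\frac{kL}{mn}\Big\}.$$
*Equality holds if $m\ge2$, all $\nu_i=L/m$, all $\mu_j=L/n$, $k\le n$, and $m$ divides $n+k$.*

Thus any gap $0<\gamma\le\nu_{\min}$ can be attained with $m+n-1+\lceil\gamma mn/L\rceil$ edges. In particular, $m+2n-1$ edges always match the gap of the complete graph.

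*Proof.* Assume $m\ge2$, and let $\gamma$ be the claimed bound. On a circle of length $L$, lay out consecutive arcs $[p_i,p_i+\nu_i)$ for the customers. Separately, lay out consecutive arcs $[q_j,q_j+\mu_j)$ for the servers, with $j$ read cyclically.

Extend the $mn$ differences $p_i-q_j$ periodically to the real line, and sort them with multiplicity. The average distance from one of them to its $k$th successor is $kL/(mn)\ge\gamma$. So some open interval of length $\gamma$ contains at most $k-1$ of them. Rotate the server arcs so that this interval is $(0,\gamma)$.

Join $i$ to $j$ if $(p_i,p_i+\nu_i)$ meets $(q_j,q_j+\mu_j+\gamma)$ on the circle. Every edge satisfies one of
$$q_j\in[p_i,p_i+\nu_i),\qquad p_i\in(q_j,q_j+\mu_j],\qquad p_i-q_{j+1}\in(0,\gamma).$$
These conditions hold for $n$, $m$ and at most $k-1$ pairs, respectively.

For $C\subseteq\mathcal I$, the server arcs of $\mathcal N(C)$ cover $\bigcup_{i\in C}(p_i-\gamma,p_i+\nu_i)$. This set has length at least $\nu(C)$, so the graph is feasible. If $C$ is nonempty and proper, some arc of $C$ is preceded by an arc outside $C$, whose length is at least $\gamma$. The set then has length at least $\nu(C)+\gamma$.

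In the equality case, every graph within the budget has a customer of degree at most $(n+k)/m$. Its neighbors have total rate at most $L/m+kL/(mn)$. ∎

## 4. Efficient Algorithms for Robust Design

**Proposition 3.** *Fix $\rho$. Given $k\ge0$ and rational rates in $[w,\rho w]$ with equal totals and $m\ge2$, one can find in polynomial time a feasible graph with at most $N-1+k$ edges and gap $\Omega(\delta_k)$.*

*Proof.* Scale to $w=1$, and let $D$ be a common denominator of the rates. If $\delta_k=0$, the northwest corner rule suffices. Otherwise $\delta_k\ge1/D$, so $\Phi_k\ge1/(2D)$.

Run the construction of Appendix C for $\Gamma=2^{-j}/100$, where $0\le j\le\lceil\log_2D\rceil$. Abandon a run if one of its steps fails. Among the graphs obtained, together with the northwest corner graph, return the one with the best guarantee from Lemma 1(a) or Theorem 2. If $\delta_k>0$, some run has $\Phi_k/50\le\Gamma\le\Phi_k$, and that run succeeds.

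Each run takes polynomial time. The extraction of groups in Case II either finishes or exhibits a lattice for Case III, so no search over lattices is needed. The other steps are greedy orderings, $O(N)$ merges, linear programs, and exhaustive search on $O(1)$ entries. Finally, $\Phi_k\ge\min\{\delta_k,1/2\}\ge\delta_k/(2\rho)$. ∎

## 5. Conclusion and Future Work

When the rates are comparable, approximate common divisors account for all of the fragility of the best sparse design, up to a constant factor. For arbitrary rates, Theorem 2 gives a guarantee that grows linearly in the number of extra edges until it matches full flexibility.

We have not computed $c(\rho)$, and the value our proof gives is very small. We do not know whether a modified formula is accurate up to an absolute constant. For $d>1$, Corollary 2 involves a search over balanced partitions, for which we claim no efficient algorithm. It would also be useful to find the corresponding trade-off for delay at a fixed load.

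# E-Companion

In Appendices A–C we take $w=1$. Merges and splits keep all sizes at most $\rho$.

We use the following ordering fact twice. Reals of size at most $b$ with sum zero can be ordered so that all partial sums have size at most $b$. It suffices always to append a term whose sign is opposite to that of the current sum.

## Appendix A. Preliminaries for Transportation Polytope

Call a state with $M$ entries *degenerate* if, for some $g>0$, all its entries lie in $g\mathbb Z$ and its positive entries have mass at most $(M-2)g$. The next lemma is due to Varma and Maguluri. We give their argument because we need it for real entries.

**Lemma 2.** *A state that is not degenerate has a spanning tree with positive flows.*

*Proof.* Among feasible flows with forest support, take one with the most edges, and suppose that its support is disconnected. Let $uv$ and $u'v'$ be edges in different components, with $u,u'$ positive. If their flows satisfy $f>f'$, move $f'$ units from each of them onto $uv'$ and $u'v$. The support remains a forest and gains an edge, which is a contradiction. So all flows equal a single number $g$. There are at most $M-2$ edges, and the state is degenerate. ∎

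For states of bounded size, a standard error bound for piecewise linear functions makes this quantitative.

**Lemma 3.** *For each $M$ there is $c_M>0$, depending also on $\rho$, such that the following holds. Suppose a state has at most $M$ entries, has sizes in $[\gamma,\rho]$, and is at $\ell_1$ distance at least $\gamma$ from every degenerate state with the same sign pattern. Then it is $c_M\gamma$-solvable.*

*Proof.* Fix the sign pattern. Let $\mathcal P$ be the polytope of vectors with these weak signs, sizes at most $\rho$, and sum zero. Each spanning tree determines signed flows that are linear on $\mathcal P$. Let $F$ be the maximum over trees of the smallest flow. Then $F$ is continuous, piecewise linear and nonnegative. By Lemma 2, each zero of $F$ is degenerate or has a zero coordinate. So our state is at distance at least $\gamma$ from all zeros.

Triangulate $\mathcal P$ so that $F$ is affine on each simplex. Write the state as a convex combination of the vertices of its simplex, and let $t$ be the weight on vertices where $F>0$. Either $t=1$, or the state is within $tM\rho$ of a zero of $F$. Hence $t\ge\gamma/(M\rho)$. The value of $F$ at the state is at least $t$ times the least positive value of $F$ at a vertex. Apply Lemma 1(b). ∎

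## Appendix B. Merging Modulo a Common Divisor

### B.1. A Game on a Circle

Call $x$ *$\lambda$-far* modulo $g$ if $\|x\|_g\ge\lambda$. Consider a list of reals, called *items*, that are taken modulo $g$ and have sum zero modulo $g$. A *$\lambda$-move* replaces a $\lambda$-far item and another item by their sum, provided that the sum is $\lambda$-far. The game is *won* when exactly two items remain and both are $\lambda$-far. Signs play no role in this game.

**Lemma 4.** *Let $\lambda\le g/100$. Suppose the list consists of $t$ "solids" in $[\lambda,g-\lambda]$ and any number of "drops" in $[-3\lambda,3\lambda]$. Suppose its real sum is $jg$, where $1\le j\le t-1$.*

*Then $\lambda$-moves lead to a list of $t'$ solids and no drops, with sum $j'g$, where $1\le j'\le j$ and $1\le t'-j'\le t-j$. With at most one exception, each final solid is an initial solid or lies within $4\lambda$ of $0$ or $g$.*

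*Proof.* Select a solid, and add drops to it for as long as some drop keeps it in $[\lambda,g-\lambda]$. If drops remain afterwards, this solid is within $4\lambda$ of $0$ or $g$. Continue with another solid that can take a drop.

Suppose that drops remain and no solid can take one. If some drop is positive, all solids exceed $g-4\lambda$, and hence no drop is negative. Then $j>0.96t$, so $j\ge2$. Replace two solids $f,f'$ by $f+f'-g$. This lowers $j$ by one and preserves $t-j$.

If some drop is negative, all solids are below $4\lambda$ and no drop is positive. Then $j<0.04t$, so $t-j\ge2$. Replace two solids by their sum. This preserves $j$ and lowers $t-j$ by one.

In both cases, select the new solid and continue. Every move shortens the list, and only the last selected solid can be an exception. ∎

**Lemma 5.** *Suppose there are at least two items and all are $\lambda$-far modulo $g$. Suppose also that all but at most one are $\lambda$-far modulo $g/2$. Then the game can be won by $(\lambda/2)$-moves.*

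*Proof.* Let $y$ be the exceptional item, or any item if there is none. We add the other items to $y$ while keeping it $(\lambda/2)$-far.

Among any three other items $r_1,r_2,r_3$, some pair has a $(\lambda/2)$-far sum. Otherwise $2r_1=(r_1+r_2)+(r_1+r_3)-(r_2+r_3)$ would give $\|r_1\|_{g/2}<3\lambda/4$. Say the pair is $r_1,r_2$. Since $\|r_2\|_g\ge\lambda$, one of $y+r_1$ and $y+(r_1+r_2)$ is $(\lambda/2)$-far. Form it by one or two moves, and call it $y$.

If exactly two other items remain, add them together. Their sum is $-y$ modulo $g$. ∎

### B.2. States Near a Lattice

Fix $0<\lambda\le10^{-3}$. From now on, "far" means $\lambda$-far. For a state $(z_v)$ and a modulus $g\ge1/20$, define
$$\kappa_\pm(g)=\sum_v\Big(\Big\lfloor\frac{\pm z_v-\lambda}{g}\Big\rfloor+1\Big),\qquad\kappa(g)=\min\{\kappa_+(g),\kappa_-(g)\}.$$
Three facts follow from the definition and from $\sum_vz_v=0$.

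- **(F1)** The number of far entries is $\kappa_+(g)+\kappa_-(g)$.
- **(F2)** If residues are taken in $(-\lambda,g-\lambda]$, they sum to $\kappa_-(g)\,g$.
- **(F3)** If residues are taken in $[\lambda-g,\lambda)$, they sum to $-\kappa_+(g)\,g$.

**Proposition 4.** *There is $c_0=c_0(\rho)\in(0,1/(24\rho)]$ with the following property. Let $g\ge1/10$ and $\eta=c_0\lambda$. In a state with sizes at most $\rho$, call an entry "plain" if it has size at least $1$ and lies within $\eta$ of $g\mathbb Z$. Let $H$ be the number of entries that are far modulo $g$ but not modulo $g/2$.*

*Suppose that at most a fraction $1/(15\rho)$ of the entries are not plain, that $\kappa(g)\ge1$, and that one of the following holds:*
$$\text{(i) }\ \kappa(g)=1,\qquad\text{(ii) }\ \kappa(g/2)\ge1,\qquad\text{(iii) }\ \kappa(g/2)\le-H.$$
*Then $(\lambda/8)$-safe merges reduce the state to two entries.*

*Proof.* We form items, win the game, and then imitate the winning moves by merges.

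**Step 1 (Items).** The *error* of a plain entry is its residue in $[-\eta,\eta]$. Let $\alpha_+$ be the total error of the positive plain entries divided by their mass. Define $\alpha_-$ in the same way for the negative ones. Then $|\alpha_\pm|\le\eta$.

To each non-plain entry $z_v$, allot an amount $P_v$ of positive plain mass and an amount $Q_v$ of negative plain mass, where
$$z_v+P_v=Q_v,\qquad\min\{P_v,Q_v\}=5\rho.$$
Each allotment is at most $6\rho$. If the state has $M$ entries, each sign has mass at least $7M/15$, and so has plain mass at least $6M/15$. This is enough for the allotments. The unallotted masses of the two signs are equal. Divide them into *packets*, each with $P=Q\le\rho$.

The items are $z_v+\alpha_+P_v+\alpha_-Q_v$ for the non-plain entries, and $(\alpha_++\alpha_-)P$ for the packets. This redistributes the plain errors, and moves each non-plain entry by at most $12\rho\eta\le\lambda/2$. For either modulus $g$ or $g/2$, facts (F1) and (F2) show that the items have the form required in Lemma 4, with parameter $\lambda/2$. The far entries give the solids, and $j=\kappa_-$ and $t-j=\kappa_+$.

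**Step 2 (Winning).** We show that $(\lambda/4)$-moves win the game modulo $g$.

Under (i), Lemma 4 leaves solids $f_i$ with $\sum_i f_i=g$ or $\sum_i(g-f_i)=g$. Add them in any order until two remain.

Under (ii), apply Lemma 4 modulo $g/2$. Its moves are also valid modulo $g$. Then apply Lemma 5.

Under (iii), assume by symmetry that $\kappa_+(g/2)\le-H$. Let $t$ be the number of entries that are far modulo $g$, and apply (F3) modulo $g/2$. The $t-H$ entries that are far modulo $g/2$ contribute at most $-\lambda$ each. The $H$ entries counted in the statement contribute at most $\lambda$ each. So the remaining residues sum to at least $Hg/2+\lambda(t-H)-\lambda H$. Step 1 transfers at most $\lambda t/2$ of this to the solids. The drops therefore sum to at least $H(g/2-2\lambda)\ge4\lambda H$.

Add positive drops to each of those $H$ solids until it is at least $g/2+\lambda/2$. Each uses at most $4\lambda$. Now all solids are $(\lambda/2)$-far modulo $g/2$. Apply Lemma 4 modulo $g$, and then Lemma 5.

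**Step 3 (Assigning the plain entries).** A winning play is a pair of binary trees whose leaves are the items. List the leaves from left to right.

Order the positive plain entries so that the error of every initial segment is $\alpha_+$ times its mass, up to $O(\eta)$. The ordering fact makes this possible. Lay these entries end to end on an interval, and cut the interval into consecutive pieces whose lengths are the allotments $P$ of the listed items. Give each entry to the item whose piece contains its left endpoint. Do the same for the negative plain entries. Each non-plain entry belongs to its own item.

Every item formed during the play comes from consecutive leaves. So, for each sign, it owns a run of plain entries whose mass is within $\rho$ of its total allotment. Hence the entries it owns have a sum of size at most $2\rho$, and this sum equals the item modulo $g$, up to $O(\eta)$.

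**Step 4 (Merges).** We maintain the following invariant for every current item that is not a single packet. Its entries have been merged into one *head*, apart from a *stock* of $O(1)$ plain entries that has mass at least $2\rho$ in each sign. This holds initially, with the non-plain entry as the head.

Consider a move. Its $(\lambda/4)$-far item is not a packet, so it has a head. If the other item is a packet, add the packet's entries to the stock. Otherwise there are two heads. If their signs agree, let the first absorb entries from its own stock until its sign changes. Then merge the heads and unite the stocks. The second stock is untouched, so each sign still has mass at least $2\rho$.

Next, while the stock of the sign opposite to the head has mass above $3\rho$, let the head absorb one such entry. When this stops, the stock of the head's own sign has mass at most $5\rho$, by Step 3. The invariant is restored.

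After the last move there are two heads and $O(1)$ plain entries. As long as a plain entry remains, some head can absorb one. This is clear if the heads have opposite signs, and otherwise it follows from the total being zero.

Every head formed in this process differs by $O(1)$ plain entries from the sum owned by a $(\lambda/4)$-far item. Its distance from $g\mathbb Z$ is therefore at least $\lambda/4-O(\eta)$. This is at least $\lambda/8$ if $c_0$ is small enough. ∎

## Appendix C. Clean Slate Design: Proof of Proposition 2

Put $\beta=1/(90\rho)$, $\lambda=c_1\Gamma$ and $\eta=c_0\lambda$. We take $c_1$ small and $N_0$ large, both depending only on $\rho$. The implied constants used to choose them do not depend on $c_1$ or $N_0$. Note that $z$ has at least $N/(\rho+1)>2\beta N$ entries of each sign.

### C.1. Case I: Small Systems

Suppose $N<N_0$. If $k\ge1$, Theorem 2 gives $\delta_k\ge1/N_0$.

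Let $k=0$. A degenerate state $ga$ with the signs of $z$, at $\ell_1$ distance less than $\Gamma$ from $z$, would give a certificate with $\theta=0$, $s=1$ and value less than $\Gamma$. No such certificate exists, so Lemmas 3 and 1 apply.

From now on, $N\ge N_0$.

### C.2. Case II: Rates Far from Every Lattice

Suppose that, for every $g_1\in[1/5,\rho]$, more than $\beta N$ entries satisfy $\|z_v\|_{g_1}>\eta$.

**Step 1 (Groups).** While at most $\beta N$ entries have been removed, remove a group of remaining entries, chosen as follows. Take any entry $z_u$. For each integer $j\ge1$ with $|z_u|/j\ge1/5$, take an entry at distance more than $\eta$ from $(|z_u|/j)\mathbb Z$. Also take one entry of each sign. This produces $\Omega(N)$ disjoint groups, each with $O(1)$ entries.

Put $\eta'=\eta/(4\rho+5)$. We claim that
$$\text{for every }g\ge1/4,\text{ each group has an entry with }\|z_v\|_g>\eta'.\tag{2}$$
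If this fails, then $|z_u|$ is within $\eta'$ of some $jg$ with $j\ge1$. So $|z_u|/j$ is within $\eta'$ of $g$, and is at least $1/5$. The entry chosen for this $j$ is within $\eta'$ of some $\ell g$ with $|\ell|\le4\rho+4$. It is then within $\eta$ of $\ell|z_u|/j$, a contradiction.

Distribute the other entries evenly among the groups. This gives *batches* of at most $b=O(1)$ entries. Order the batches so that their partial sums have size at most $\rho b$.

**Step 2 (Greedy merging).** Let $\gamma=\eta'/(2b+1)$ and $M_1=b+4\rho b^2$. Add the batches one at a time to a working set $W$. After each addition, perform $\gamma$-safe merges in $W$ until none is possible.

We show that, if $|W|\ge M_1$ before an addition, then we can make at least as many merges as the batch has entries. It follows that $|W|<M_1+b$ after every round.

Suppose first that some sign has fewer than $b$ entries in $W$. The other sign then has at least $4\rho b^2$ entries, of mass at most $2\rho b$. Its $b$ smallest entries have mass at most $1/2$, so one batch entry safely absorbs them all.

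Suppose instead that each sign has at least $b$ entries. Since no safe merge is possible, all sizes in $W$ are within $2\gamma$ of some $g>0$. If $g<1/4$, each batch entry safely absorbs one entry of $W$. If $g\ge1/4$, let the entry given by (2) absorb $b$ entries of $W$ in succession. Its distance from $g\mathbb Z$ stays at least $\eta'-2b\gamma=\gamma$.

**Step 3 (Finishing).** Stop when $3(M_1+b)$ batches remain unused. Together with $W$, they form a state with $M=O(1)$ entries. All sizes are at least $\gamma$, and at least three quarters of them are at least $1$.

A degenerate state within $\ell_1$ distance $\gamma$ would have positive mass above $M/4$, and hence a divisor $g>1/4$. This contradicts (2). Lemmas 3 and 1 now give $\delta_k\ge\delta_0=\Omega(\Gamma)$.

### C.3. Case III: Most Rates Near a Lattice

Suppose that, for some $g_1\in[1/5,\rho]$, all but at most $\beta N$ entries are within $\eta$ of a multiple of $g_1$. These multiples are nonzero, and at most $12\rho$ different ones occur.

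Call a multiple *popular* if at least $\beta N/(12\rho)$ entries are within $\eta$ of it, and call those entries popular too. All but at most $2\beta N$ entries are popular, so popular multiples of both signs occur. Let $g_0\ge1/5$ be the greatest common divisor of the popular multiples. Popular entries are plain for both $g_0$ and $g_0/2$. Let $H$ count the entries that are far modulo $g_0$ but not modulo $g_0/2$.

If $\kappa(g_0)\le0$, put $g=g_0$. Otherwise, Proposition 4 with modulus $g_0$ finishes the proof unless $-H<\kappa(g_0/2)\le0$. In that remaining case, put $g=g_0/2$.

Choose the sign of $z$ so that $\kappa(g)=\kappa_+(g)=-\Delta\le0$. Define labels and errors by
$$a_v=\Big\lfloor\frac{z_v-\lambda}{g}\Big\rfloor+1,\qquad e_v=z_v-ga_v\in[\lambda-g,\lambda).$$
The labels have the signs required in Definition 1, and $|a_v|=O(1)$. Moreover,
$$B-A=\Delta,\qquad\sum_ve_v=\Delta g,\qquad\Delta\le10\lambda N.$$

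If $g=g_0$, the popular labels have greatest common divisor $1$. If $g=g_0/2$, they have greatest common divisor $2$, and there are $H\ge\Delta+1$ entries with an odd label and $|e_v|<\lambda$. In both cases, the labels as a whole have greatest common divisor $1$.

We will raise $\kappa_+(g)$ to exactly $1$. Splits supply $k'=\min\{k,\Delta+1\}$ units of the increase, and merges must supply the other $s=\Delta+1-k'$. When $s\ge1$, this agrees with the $s$ of Definition 1.

An *atom* is a nonempty set $U$ of $O(1)$ entries with nonzero labels such that
$$a(U)=0,\qquad\sum_{v\in U}|a_v|\ge2|U|.$$
The size bound is fixed in the next proof. The error of an atom is $e(U)$, which is at most $O(\lambda)$.

**Lemma 6.** *Let $s\ge1$. Either $z$ is $(1/20)$-solvable, or there are disjoint atoms with positive errors whose total is at least $\Gamma s-O(\lambda s)$.*

*Proof.* Linear programming duality gives
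$$\begin{aligned}\Lambda&:=\min_{\tau\in\mathbb R,\ \theta\ge0}\Big\{s(|\tau|+2\theta)+\sum_v\big(e_v-\tau a_v+\theta(|a_v|-2)\big)^+\Big\}\\&=\max\Big\{\sum_ve_vy_v:\ 0\le y_v\le1,\ \Big|\sum_va_vy_v\Big|\le s,\ \sum_v(|a_v|-2)y_v\ge-2s\Big\}.\end{aligned}$$

**Suppose $\Lambda<\Gamma s$.** Take a minimizer, and put $g'=g+\tau$. Then $g'-\theta\ge0.09$. The data $(g',\theta,a)$ have value less than $\Gamma\le\Phi_k$, so they are not a certificate. The only possible reason is that $B\ge N-1$. With $\xi$ and $X$ computed from these data, (1) gives
$$(g'-\theta)\Delta+2\theta(B-N+1)\le X+2\theta<\Gamma s\le\Gamma(\Delta+1).$$
This forces $\Delta=0$ and $s=1$. It follows that $2\theta(B-N+1)<\Gamma$, and that $\sum_v|\xi_v|\le2X+2\theta<2\Gamma$. In particular no label is zero, since a zero label has $\xi_v\le-1$.

The labels now form a state with greatest common divisor $1$ and positive mass $B\ge N-1$. By Lemma 2, this state has a spanning tree with integer flows $f\ge1$, and these satisfy $\sum(f-1)=B-N+1$. Delete an edge of flow $f$, and let $S$ be the side containing its positive end. Summing over the flows $f'$ inside $S$ gives
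$$\sum_{v\in S}(|a_v|-2)=2\sum(f'-1)+f-2\le2(B-N+1).$$
When the same tree transports $z$, the flow on that edge is
$$z(S)=g'f+\xi(S)-\theta\sum_{v\in S}(|a_v|-2)\ge g'-3\Gamma\ge1/20.$$
So $z$ is $(1/20)$-solvable by Lemma 1(b).

**Suppose $\Lambda\ge\Gamma s$.** Take a maximizer $y$. We may set $y_v=0$ wherever $a_v=0$, since this preserves feasibility and does not lower the objective. For each nonzero label $\ell$, put $u_\ell=\sum_{v:a_v=\ell}y_v$. Consider the cone
$$\mathcal K=\Big\{x\ge0:\ \sum_\ell\ell x_\ell=0,\ \sum_\ell(|\ell|-2)x_\ell\ge0\Big\},$$
where $\ell$ ranges over the nonzero integers with $|\ell|\le10\rho+1$.

Hoffman's bound states that the distance from a point to a nonempty polyhedron $\{x:Gx\le h\}$ is at most a constant, depending only on $G$, times the largest violation of a constraint at that point. Apply it to the point $u$ and the polyhedron $\{x\in\mathcal K:x\le u\}$, which contains $0$. We obtain $u'\in\mathcal K$ with $u'\le u$ and $\sum_\ell(u_\ell-u'_\ell)=O(s)$.

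The cone $\mathcal K$ has finitely many integer generators, which depend only on $\rho$. Write $u'$ as a nonnegative combination of them, and round the coefficients down. This gives $u''\le u$ with $\sum_\ell(u_\ell-u''_\ell)=O(s)$.

For each $\ell$, take the $u''_\ell$ entries of label $\ell$ with the largest errors. Their total error is at least that of the fractional selection obtained by scaling $y$ down to total $u''_\ell$ on this label. Since every $e_v<\lambda$, the chosen entries have total error at least $\Lambda-O(\lambda s)$. Partition them into atoms according to the generators, and discard the atoms whose error is not positive. ∎

If $z$ is $(1/20)$-solvable, we are done, so assume that it is not. If $s=0$, go directly to Step 4 below.

Call the situation *two-sided* if $k=\Delta=0$ and no entry is far modulo $g$. In that case $s=1$ and $\kappa_-(g)=0$. Lemma 6 then also applies to $-z$, whose labels and errors are $-a$ and $-e$. It gives a second family of disjoint atoms, with negative errors totalling at most $-\Gamma+O(\lambda)$.

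**Step 1 (Seeds).** A *seed* is a set of $O(1)$ entries with $|e_v|<\lambda$ whose labels sum to $1$, and which is minimal with this property. We choose $s$ disjoint seeds, or two in the two-sided case.

For $g=g_0$, popular entries suffice, because their labels have both signs and greatest common divisor $1$. For $g=g_0/2$, use one of the $H$ entries with an odd label for each seed, together with popular entries. We have $H\ge s$. In the two-sided case the labels sum to zero, so $H$ is even and $H\ge2$. The seeds use $O(\lambda N+1)$ entries in all, so no popular label runs out.

Set aside one far entry, if there is one.

**Step 2 (Choosing atoms).** Discard the atoms that meet a seed or the entry set aside. This loses error $O(\lambda s)$. Since $\lambda/\Gamma$ is small, the remaining positive atoms can be divided into eight families, each with error at least $\Gamma s/20$. Keep a family that covers at most $N/8$ entries.

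In the two-sided case, do the same with the negative atoms. We must also make the two families disjoint. Let $r$ bound the size of an atom, and divide the positive family into $2r$ subfamilies, each with error $\Omega(\Gamma)$. A negative atom meets at most $r$ of them. So, for some subfamily, the negative atoms meeting it carry at most half of the negative error. Keep that subfamily and discard those negative atoms.

**Step 3 (Merges).** In this step, the label and error of a merged entry are the sums of those of its parts. A merge is $(1/20)$-safe whenever its result has a nonzero label and an error of size $O(\lambda)$. The sign of the result is then the sign of its label.

By minimality, a seed has no nonempty subset with label sum zero. So merging opposite signs within a seed safely reduces it to one entry of label $1$.

Such an entry can take in a whole atom $U$. Indeed, the labels of $U$, together with $1$ and an auxiliary $-1$, form a state with $|U|+2$ entries and positive mass at least $|U|+1$. This state is not degenerate. Lemmas 2 and 1(b) give merges with nonzero labels that leave the auxiliary $-1$, which is a leaf, untouched. The result again has label $1$. Every entry of a retained atom has $|e_v|=O(\lambda)$, so these merges are safe as long as the initial error is $O(\lambda)$.

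Let each of $s$ seeds take in positive atoms until its error is at least $\lambda$. Each uses error $O(\lambda)$, and $\Omega(\Gamma s)$ is available. Each resulting entry lies in $[g+\lambda,g+O(\lambda)]$. It is far, and it contributes $2$ to $\kappa_+(g)$, whereas its parts contributed $1$. Thus $\kappa_+(g)$ rises by $s$.

In the two-sided case, let the second seed take in negative atoms until its error is at most $-\lambda$. This creates another far entry and leaves $\kappa_+(g)$ unchanged.

**Step 4 (Splits).** Split a piece of size $1/40$ from each of $k'$ untouched popular entries. Both parts are far. With residues taken in $[\lambda-g,\lambda)$, each split lowers the sum of the residues by $g$. By (F3), it raises $\kappa_+(g)$ by one. These entries took part in no merge, so the splits may be regarded as coming first.

**Step 5 (Finishing).** Now $\kappa_+(g)=-\Delta+s+k'=1$. We have created at least $s+2k'$ far entries, which is at least two unless $k=\Delta=0$. In that case, a second far entry is provided by the entry set aside or by the second seed. By (F1), $\kappa(g)=1$.

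The merges involved at most $N/4+O(\lambda N+1)$ entries, so at least $N/2$ entries remain. At most $2\beta N+O(\lambda N+1)\le3\beta N$ of them are not plain. This is a fraction of at most $6\beta=1/(15\rho)$. All sizes are at least $1/40$. Proposition 4(i) and Lemma 1(a) give $\delta_k\ge\lambda/8=\Omega(\Gamma)$. ∎

## Appendix D. Proofs of the Corollaries

*Proof of Corollary 1.* Take a $0$-certificate of value $\varphi\le w/6$. Since $s\le N$, we have $X\le N(\varphi-2\theta)$. By (1), $\sum_v\xi_v\ge-2\theta N$, so $\sum_v|\xi_v|\le2X+2\theta N$. Also $A\le B\le N$, which gives $\sum_v\big||a_v|-2\big|\le4N$. Therefore
$$\sum_v|z_v-ga_v|\le2X+6\theta N\le3N\varphi.$$
It follows that $Nw\le2L\le2Ng+3N\varphi$, so $g\ge w/4$ and $R\le3\varphi$. Thus $\Phi_0\ge\min\{w/6,R/3\}$, and Theorem 1 applies. ∎

*Proof of Corollary 2.* The CRP components of a graph with ERP number $d$ form a partition into $d$ balanced subsystems. Component $l$ is connected, so it has $|\mathcal I_l|+|\mathcal J_l|-1+k_l$ edges for some $k_l\ge0$. The budget gives $\sum_lk_l\le k$. Conversely, a disjoint union of $d$ graphs that satisfy CRP has ERP number $d$. Hence
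$$\delta_{k,d}=\max\ \min_l\delta_{k_l}(\mathcal I_l,\mathcal J_l),$$
where the maximum is over the same choices as in $\Phi_{k,d}$. Each subsystem has smallest rate at least $w$ and rate ratio at most $\rho$. Apply Theorem 1 to each. ∎
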